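# One Round or Exponentially Many: The Recovery Time of Bootstrap Clusters-of-Centres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-round Clusters-of-Centres (CoC) algorithm merges groups of data centres whenever a level-$\alpha$ homogeneity test accepts, and repeats the tests on bootstrap summaries in order to repair false splits. For a fixed number of centres it is known to be consistent when the number of rounds grows suitably. We ask how many rounds it needs. In the large-sample limit, a homogeneous block of $m$ centres with a common asymptotic covariance obeys an all-or-nothing law as $m\to\infty$, uniformly in $\alpha\le1/2$: it is assembled in the first round, or only after $e^{\Theta(m)}$ rounds. The transition occurs at $\alpha=m^{-2+o(1)}$, and we give the exact transition curve. The exponential lower bound persists for estimated summaries when the number of centres $K$ grows as a small power of the sample size $n$. It implies that, at a fixed level and under any stopping rule, the algorithm needs a separation of order $\sqrt{K/n}$ between blocks in the worst case. For fixed $m$ we find the exact tail of the recovery time, which has a finite mean and no higher moment.

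## 1 Introduction

Studies that span many hospitals or registries often cannot pool individual records. Each site releases an estimate and a few matrices, and a coordinator combines them, for instance through the aggregated estimating equations of Lin and Xi (2011). Such a combination is easiest to interpret among sites that share a parameter. The coordinator therefore needs to find out which sites do.

Debaly, Ethier, Neumann and Camirand Lemyre (2025), henceforth DENC, proposed the CoC algorithm for this task. It visits the centres in turn and attaches each to the existing cluster with the largest p-value, provided this p-value is at least $\alpha$. A single pass splits homogeneous blocks with positive probability, so the pass is repeated on independent bootstrap replicates. For a fixed number of centres, DENC prove that the true partition is recovered when the number of rounds tends to infinity at a suitable rate. They note that this theorem does not quantify the probability of a correct fusion, and they leave the case of a growing number of centres open.

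We study the number of rounds itself, as a random variable. If a false split were repaired with a fixed probability in every round, about $\log m$ rounds would assemble a block of $m$ centres. The true answer is exponential in $m$. A single false rejection opens a spurious cluster, and the largest-p-value rule then sorts a positive fraction of the remaining centres according to their estimation errors. The bootstrap replicates are centred at those same errors, so later rounds confirm the split.

It is well known that ordinary tests over-reject on clusters selected from the same data. Gao, Bien and Witten (2024) construct corrected tests, and Wu, Bien and Panigrahi (2025) do so for randomised merges. These works concern the validity of p-values rather than the time taken by repeated testing. As we shall see, the CoC statistic reduces to the linkage of Ward (1963), and the first round resembles the sequential $k$-means procedure of MacQueen (1967). For Ward's deterministic method, Großwendt, Röglin and Schmidt (2019) prove recovery under separation and balance conditions, and Balcan, Liang and Gupta (2014) give an unbalanced example in which it fails.

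Closest to our treatment of the later rounds are the volume arguments of Ackermann, Blömer, Kuntze and Sohler (2014), from whom we take the idea of bounding merge costs phase by phase. Bateni et al. (2025) prove packing bounds for Ward's linkage. To our knowledge, the recovery time of CoC has not been studied before.

**Overview of contributions.** We (i) reduce the algorithm to a Gaussian merging process; (ii) prove the all-or-nothing law for its recovery time (Theorem 1); (iii) transfer the exponential lower bound to estimated summaries with a growing number of centres (Theorem 2); (iv) determine the order of the separation that the algorithm requires (Theorem 3); and (v) compute the exact tail of the recovery time for a fixed number of centres (Theorem 4).

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_Q=\|Q^{-1/2}x\|$, and $\Rightarrow$ for convergence in distribution. For an array $y=(y_1,\dots,y_m)$ in $\mathbb R^p$, $\bar y_A$ is its mean over $A$ and $\bar y$ its overall mean. For disjoint sets $A,B$ and a partition $\mathcal C$ of $\{1,\dots,m\}$, let
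$$
D(A,B;y)=\sqrt{\frac{|A||B|}{|A|+|B|}}\;(\bar y_A-\bar y_B),\qquad
S(\mathcal C;y)=\sum_{A\in\mathcal C}|A|\,\|\bar y_A-\bar y\|^2 .
$$
Merging $A$ and $B$ lowers $S$ by $\|D(A,B;y)\|^2$ (Ward's identity). Summing over unordered pairs of clusters,
$$
m\,S(\mathcal C;y)=\sum_{\{A,B\}}|A||B|\,\|\bar y_A-\bar y_B\|^2=\sum_{\{A,B\}}(|A|+|B|)\,\|D(A,B;y)\|^2. \tag{1}
$$
The dimension $p$ is fixed. "With high probability" means with probability tending to one.

### 1.1 Problem Setup

There are $K$ centres with $n$ observations each. Centre $k$ reports an estimator $\hat\theta_k$ of $\theta_{0,k}\in\mathbb R^p$, symmetric matrices $\hat V_k,\hat Q_k$, and bootstrap replicates $\hat\theta_k^{(r)}$, $r\ge1$. The true partition $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_L\}$ groups the centres with equal parameters. Throughout, $L\ge2$ and $0<\alpha\le1/2$.

For a set $A$ of centres, put $\hat V_A=\sum_{k\in A}\hat V_k$, $\hat Q_A=\sum_{k\in A}\hat Q_k$ and $\hat\theta_A=\hat V_A^{-1}\sum_{k\in A}\hat V_k\hat\theta_k$. The *integration test* of DENC (their Proposition 2) uses the statistic
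$$
\|\hat V_A\delta\|^2+\|\hat V_B\delta\|^2,\qquad \delta=\sqrt n\,(\hat\theta_A-\hat\theta_B). \tag{2}
$$
Its p-value is computed from the law of (2) under $\delta\sim\mathcal N(0,\hat V_A^{-1}\hat Q_A\hat V_A^{-1}+\hat V_B^{-1}\hat Q_B\hat V_B^{-1})$. The *global test* uses $n\sum_k\|\hat V_A(\hat\theta_A-\hat\theta_k)\|^2$ with $A=\{1,\dots,K\}$, and is calibrated in the same way.

The algorithm starts from singletons, and in round $r$ it uses $\hat\theta_k^{(r)}$ in place of $\hat\theta_k$. The current clusters are visited in the order of their smallest elements. Each is tested against the clusters already formed in this round. It is merged into the one with the largest p-value if that p-value is at least $\alpha$, and otherwise it opens a new cluster. Round one is preceded by the global test, whose acceptance merges all centres. We write $\widehat{\mathcal C}_n^{(r)}$ for the partition after round $r$.

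For fixed $K$ we use the following assumptions.

- **(B1)** The vectors $\sqrt n\,V_k(\hat\theta_k-\theta_{0,k})$ converge jointly in law to independent $\mathcal N(0,Q_k)$ vectors, and $\hat V_k\to V_k$, $\hat Q_k\to Q_k$ in probability.
- **(B2)** Given the data, the replicates are independent across $k$ and $r$, and $\sqrt n\,V_k(\hat\theta_k^{(r)}-\hat\theta_k)\Rightarrow\mathcal N(0,Q_k)$ in probability.
- **(B3)** The matrices $V_k,Q_k$ are positive definite and are constant on each block of $\mathcal P$.

**On assumptions (B1)–(B3).** The first two condense (A1)–(A6) of DENC. The third is additional. It holds in regular models when centres of the same block sample the same distribution, as in their simulations. Their *universal scheme* draws $\hat\theta^{(r)}_k$ independently from $\mathcal N(\hat\theta_k,\hat V_k^{-1}\hat Q_k\hat V_k^{-1}/n)$ and satisfies (B2). We speak of the *Gaussian model* when this scheme is used, (B3) holds, and the limits in (B1) are exact for every $n$.

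**Paper structure.** Section 2 states and discusses the results. Section 3 contains concluding remarks. All proofs are in the supplementary material, Section 4.

## 2 On the Number of Rounds Needed for Recovery

### 2.1 Reduction to a Gaussian Merging Process

Fix a positive definite matrix $Q$. Let $G$, $X_k$ and $G_k^{(r)}$, for $k\le m$ and $r\ge1$, be independent $\mathcal N(0,Q)$ vectors, and put
$$
Y_k^{(r)}=X_k+G_k^{(r)} .
$$
Here $X_k$ represents the estimation error and $G_k^{(r)}$ the bootstrap noise. Define the threshold $c=c_\alpha$ and the *effective level* $\tilde\alpha$ by
$$
\mathbb P(\|G\|>c)=\alpha,\qquad \tilde\alpha=\mathbb P(\sqrt2\,\|G\|>c).
$$
The *Gaussian CoC process* $(\mathcal C^{(r)})_{r\ge0}$ is the algorithm above on $\{1,\dots,m\}$, without the global test, in which a visited cluster $B$ joins the cluster $A$ minimising $\|D(A,B;Y^{(r)})\|$ if this minimum is at most $c$. Its *recovery time* is
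$$
T_m=\min\{r\ge1:\ |\mathcal C^{(r)}|=1\}.
$$

**Proposition 1.** *Fix $K$ and $R$ and assume (B1)–(B3). Then*
$$
\lim_{n\to\infty}\mathbb P\big(\widehat{\mathcal C}_n^{(R)}=\mathcal P\big)=\prod_{q=1}^L\mathbb P\big(T_{|\mathcal P_q|}\le R\big),
$$
*where each factor uses the matrix $Q$ of its block. In the Gaussian model, the product bounds $\mathbb P(\widehat{\mathcal C}_n^{(r)}=\mathcal P\text{ for some }r\le R)$ from above for all $n$, $K$ and $R$.*

### 2.2 An All-or-Nothing Law

**Theorem 1.**

1. *We have $\mathbb P(T_m=1)=(1-\tilde\alpha)^{m-1}$ and*
$$
\lim_{\varepsilon\downarrow0}\ \limsup_{m\to\infty}\ \sup_{\alpha\le1/2}\ \mathbb P\big(1<T_m\le e^{\varepsilon m}\big)=0 .
$$
2. *There is $a=a(p,Q)>0$ such that $\mathbb P(T_m\le e^{am})\to0$ along every sequence of levels with $m\tilde\alpha\to\infty$, and in particular for every fixed level.*
3. *For every $\varepsilon>0$, $\ \sup_{\alpha\le1/2}\mathbb P\big(T_m>e^{(1/\pi+\varepsilon)m}\big)\to0$.*

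**Comment on Theorem 1.** For any $R=R_m\ge1$ with $\log R=o(m)$, part 1 gives
$$
\mathbb P(T_m\le R)=e^{-m\tilde\alpha}+o(1),\qquad\text{uniformly in }\alpha\le1/2 .
$$
The leading term does not involve $R$. Subexponentially many extra rounds therefore add nothing to the limiting probability of recovery.

Since $\log\mathbb P(\|G\|>t)\sim-t^2/(2\|Q\|)$, we have $\tilde\alpha=\alpha^{1/2+o(1)}$ as $\alpha\to0$. When $p=2$ and $Q$ is scalar, $\tilde\alpha=\sqrt\alpha$ exactly. Thus, for $\alpha=m^{-\beta}$, one round suffices if $\beta>2$, while $e^{\Theta(m)}$ rounds are needed if $0<\beta<2$. A Bonferroni correction, $\beta=1$, falls on the wrong side.

A single pass on the original summaries assembles the block with probability $(1-\alpha)^{m-1}$, by the calculation used for part 1. For $1<\beta<2$ it therefore succeeds with high probability, while the bootstrap version fails for every $R\le e^{am}$.

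#### 2.2.1 How a single rejection persists

Three results underlie the lower bounds. The first is deterministic.

**Lemma 1.** *During round one, for any two clusters $A$ and $B$, the quantity $|A||B|\,\|\bar Y^{(1)}_A-\bar Y^{(1)}_B\|^2$ exceeds $c^2$ when the younger cluster is opened, and it never decreases afterwards. If $\max_k\|Y_k^{(1)}\|\le\rho$ with $\rho\ge1$, then $|\mathcal C^{(1)}|\le C(\rho m)^{p/(p+1)}$, where $C=C(p,Q)$.*

Let $\tau$ be the index of the centre that opens the second cluster in round one, with $\tau=\infty$ if there is none. One rejection, unless it comes near the end of the round, produces a between-cluster sum of squares of order $m$, however small $\alpha$ is.

**Proposition 2.** *For every $\eta\in(0,1/2]$ there is $b=b(\eta,p,Q)>0$ such that*
$$
\sup_{\alpha\le1/2}\mathbb P\big(\tau\le(1-\eta)m,\ S(\mathcal C^{(1)};X)<bm\big)\to0 .
$$

Recovery requires this sum of squares to fall to zero, and it falls very slowly.

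**Proposition 3.** *There is $C_*=C_*(p,Q)$ such that, for every $\varepsilon\in(0,1)$ and $R=\lfloor e^{\varepsilon m}\rfloor$,*
$$
\sup_{\alpha\le1/2}\mathbb P\big(S(\mathcal C^{(1)};X)-S(\mathcal C^{(R)};X)>C_*\,\varepsilon^{1/(p+1)}m\big)\to0 .
$$

### 2.3 A Number of Centres Increasing with $n$

In the Gaussian model, Proposition 1 and Theorem 1 already cover any growth of $K$. For general estimators, let $K$ and $\mathcal P$ depend on $n$, and let $m=|\mathcal P_1|\to\infty$. We replace (B1)–(B3) by a quantitative condition on this one block.

- **(B4)** The universal scheme is used. There are fixed positive definite matrices $V,Q$, and independent $\mathcal N(0,Q)$ vectors $X_k$ coupled with the data, such that with high probability
$$
\max_{k\in\mathcal P_1}\Big(\|\sqrt n\,V(\hat\theta_k-\theta_{0,k})-X_k\|+\|\hat V_k-V\|+\|\hat Q_k-Q\|\Big)\le m^{-10}.
$$

**Theorem 2.** *Assume (B4) and fix $\alpha$. With $a$ as in Theorem 1,*
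$$
\mathbb P\big(\widehat{\mathcal C}_n^{(r)}=\mathcal P\ \text{for some }r\le e^{am}\big)\to0 .
$$

**Comment on Theorem 2.** Suppose that the centres of $\mathcal P_1$ are independent and satisfy (A8)–(A9) of DENC uniformly, together with the analogous bound for $\hat Q_k$. That is, $\hat\theta_k,\hat V_k,\hat Q_k$ have errors $O(\sqrt{\log n/n})$ with probability $1-o(n^{-1/2})$, and the law of $\sqrt n\,\hat V_k(\hat\theta_k-\theta_{0,k})$ is within $O(n^{-1/2}\log n)$ of $\mathcal N(0,Q)$ on convex sets. Then (B4) holds for the universal scheme whenever $m\le n^{1/(50p)}$. To see this, cover $[-\log n,\log n]^p$ by a grid of cubes of side $n^{-1/(4p)}$. The two laws can be coupled to fall in the same cube except with probability $O(n^{-1/4}\log^{p+1}n)$, and a union bound over $k$ concludes.

For fixed $K$, DENC indicate that any $R(n)\to\infty$ with $R(n)=o(\sqrt n)$ is adequate. Under (B4) and at a fixed level, every such choice fails once a block contains $(2a)^{-1}\log n$ centres.

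### 2.4 Detectability Threshold

Running exponentially many rounds has a statistical cost, because distinct blocks also get exponentially many chances to merge.

**Theorem 3.** *Consider the Gaussian model with the same $V,Q$ at all centres, and fix $\alpha$. Let $\Delta$ be the minimum of $\sqrt n\,\|V(\theta_{0,k}-\theta_{0,j})\|$ over centres in different blocks. There are $\kappa_1,\kappa_2>0$, depending only on $p,Q,\alpha$, such that the following hold as $K\to\infty$.*

1. *If $\mathcal P=\{\{1,\dots,K-1\},\{K\}\}$ and $\Delta^2\le\kappa_1K$, then $\mathbb P(\widehat{\mathcal C}_n^{(r)}=\mathcal P\text{ for some }r\ge1)\to0$.*
2. *For any $\mathcal P$, if $\Delta^2\ge\kappa_2K$ and $R=\lceil e^{2pK}\rceil$, then $\mathbb P(\widehat{\mathcal C}_n^{(R)}=\mathcal P)\to1$.*

**Comment on Theorem 3.** In part 1 the algorithm never visits the true partition, so no stopping rule can help. The worst-case separation it requires is thus of order $\sqrt{K/n}$. By comparison, a union bound shows that thresholding the pairwise distances between the original estimates succeeds at order $\sqrt{\log K/n}$.

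### 2.5 Exact Tail for a Fixed Number of Centres

Let $h(x)=\mathbb P(\|x+G\|\le c)$ and $\psi(R)=\mathbb E(1-h(X_1))^R$, so that $\psi(R)=\mathbb P(T_2>R)$.

**Theorem 4.** *Fix $m\ge2$ and $\alpha$. As $R\to\infty$,*
$$
\mathbb P(T_m>R)\sim(2^{m-1}-1)\,\psi(R),\qquad \psi(R)=R^{-1+o(1)} .
$$
*Moreover, $\mathbb ET_m<\infty$ and $\mathbb ET_m^{1+\varepsilon}=\infty$ for every $\varepsilon>0$. If $Q=\sigma^2I_p$ and $z=c/\sigma$, then*
$$
\psi(R)\sim\frac{2^{(3-p)/2}\sqrt\pi\;e^{-z^2/2}}{\Gamma(p/2)\,z^{(p-1)/2}}\cdot\frac{(2\log R)^{3(p-1)/4}\,e^{-z\sqrt{2\log R}}}{R}. \tag{3}
$$

**Comment on Theorem 4.** Given the data, the probability of a remaining false split decays geometrically in $R$. After averaging over the data it decays only like $R^{-1+o(1)}$. The factor $2^{m-1}-1$ counts the ways of cutting the block in two. Asymptotically each cut is equally likely to be the one that survives, although the centres are visited in a fixed order.

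## 3 Concluding Remarks

Bootstrap repetition repairs false splits in small blocks. In large blocks, the outcome is settled in the first round for every subexponential number of rounds, and it is the level that has to be adjusted. One needs $m\tilde\alpha\to0$ with bootstrap summaries, and $m\alpha\to0$ for a single pass on the original ones.

Several questions remain. We have not identified the limit law of $m^{-1}\log T_m$, if there is one, and we do not claim that $a$ or $1/\pi$ is sharp. Lemma 1 uses (B3), so blocks with unequal limiting matrices need a further argument. Finally, our results allow $\alpha$ to shrink, but they do not cover the variant of DENC that compares the unnormalised statistic (2) with a deterministic threshold.

## 4 Supplementary material

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. In the proofs of Lemma 1, Propositions 2–3 and Theorem 1, neither the constants nor the rates of convergence depend on $\alpha$. Note that $c\ge c_{1/2}>0$.

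### 4.1 Auxiliary results

A change of measure and the symmetry of the ball give, for $t>0$,
$$
\mathbb P(\|x+G\|\le t)=e^{-\|x\|_Q^2/2}\,\mathbb E\big[\cosh(x^\top Q^{-1}G);\ \|G\|\le t\big]\ \ge\ \mathbb P(\|G\|\le t)\,e^{-\|x\|_Q^2/2}. \tag{4}
$$
By comparing volumes, a ball of radius $\rho$ contains at most $(1+2\rho/d)^p$ points at mutual distances at least $d$.

We use two properties of the algorithm. First, in a round without a merge, every pair of clusters is tested and rejected. Second, call the *isolated run* on a set of centres the algorithm applied to that set alone, without the global test. Until a member of the set is merged with a non-member, the full algorithm restricted to the set agrees with the isolated run. Merges are irreversible, so $\widehat{\mathcal C}_n^{(r)}=\mathcal P$ implies that the isolated run on each block has a single cluster after $r$ rounds.

**Lemma 2.** *Let $Z_1,\dots,Z_N\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and let $z_k=\mathbb E(Z_k\mid\mathcal F_{k-1})$. For $s>0$,*
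$$
\mathbb P\Big(\sum_kZ_k\le s/4,\ \sum_kz_k\ge s\Big)\le e^{-s/4}.
$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{k\le j}(z_k/2-Z_k)$ is a supermartingale. Apply Markov's inequality. $\square$

**Lemma 3.** *Suppose that $\sum_{k\le m}\|x_k\|^4\le Mm$ and $0<\lambda\le m$. If $\|D(A,B;x)\|^2>\lambda$ for all distinct $A,B\in\mathcal C$, then $|\mathcal C|\le(16M+1+3^p)(m/\lambda)^{p/(p+1)}$.*

*Proof.* The hypothesis implies $\min(|A|,|B|)\,\|\bar x_A-\bar x_B\|^2>\lambda$. Let $B_0$ be a cluster whose mean has the least norm, and put $d_A=\|\bar x_A-\bar x_{B_0}\|\le2\|\bar x_A\|$. By Jensen's inequality, $\sum_A|A|d_A^4\le16Mm$.

Let $t=(m/\lambda)^{1/(p+1)}\ge1$. A cluster with $d_A^2>t$ has $|A|d_A^4>\lambda t$, so there are at most $16Mt^p$ such clusters. At most $t^p$ clusters have $|A|>\lambda t$. The means of the remaining clusters lie in a ball of radius $t^{1/2}$ at mutual distances at least $t^{-1/2}$, so there are at most $(1+2t)^p\le3^pt^p$ of them. $\square$

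### 4.2 Proofs of the main results

#### 4.2.1 Proof of Proposition 1

In the Gaussian model, $\sqrt n\,V_k(\hat\theta_k^{(r)}-\theta_{0,k})=Y_k^{(r)}$. For $A,B$ in one block, the statistic (2) equals
$$
(|A|^2+|B|^2)\,(|A|^{-1}+|B|^{-1})\,\|D(A,B;Y^{(r)})\|^2, \tag{5}
$$
and its reference law is that of the same multiple of $\|G\|^2$. The p-value is therefore $\bar F(\|D(A,B;Y^{(r)})\|)$, where $\bar F(t)=\mathbb P(\|G\|>t)$ is continuous and strictly decreasing on $[0,\infty)$. The isolated runs on the blocks are thus independent Gaussian CoC processes, which proves the second assertion.

Under (B1)–(B3), the vectors $\sqrt n\,V_k(\hat\theta_k^{(r)}-\theta_{0,k})$, for $k\le K$ and $r\le R$, converge jointly in law to the $Y_k^{(r)}$. Hence the finitely many within-block p-values converge jointly to those just described. The p-values for subsets of two different blocks tend to zero in probability, and so does that of the global test, because $L\ge2$.

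Almost surely, the limiting within-block p-values differ from $\alpha$, and any two that are compared differ from each other. Indeed, a tie is the vanishing of a non-zero polynomial in $Y^{(r)}$. The output is therefore almost surely locally constant at the limit, and the continuous mapping theorem gives the first assertion. $\square$

#### 4.2.2 Proof of Lemma 1

For round one, write $Y_k=Y_k^{(1)}$ and $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$. Let $\mathcal C_k$ be the partition of $\{1,\dots,k\}$ after centre $k$ has been placed, and let $\mu_A=\bar Y_A$ and $w_s=s/(s+1)$. The *cost* of adding $y=Y_{k+1}$ to $A\in\mathcal C_k$ is $w_{|A|}\|y-\mu_A\|^2$. Let $\omega(y)$ be the least cost. The point joins a minimiser if $\omega(y)\le c^2$, and opens a new cluster otherwise.

Suppose that $y$ joins a cluster $A$ of size $s$, whose mean becomes $\mu_A'$. For any other cluster $B$, decomposing a sum of squares about $\mu_B$ gives
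$$
(s+1)\|\mu_A'-\mu_B\|^2=s\|\mu_A-\mu_B\|^2+\gamma_B,\qquad \gamma_B:=\|y-\mu_B\|^2-\omega(y). \tag{6}
$$
Since $\omega(y)\le w_{|B|}\|y-\mu_B\|^2$, we have $\gamma_B\ge0$, which proves monotonicity. If $y$ opens a new cluster, then $|B|\,\|y-\mu_B\|^2\ge\omega(y)>c^2$ for every $B$.

Let $N=|\mathcal C^{(1)}|$. At least $N/2$ clusters have size at most $2m/N$, and their means are at mutual distances at least $cN/(2m)$. Hence $N/2\le(1+4\rho m/(cN))^p\le(C\rho m/N)^p$. $\square$

#### 4.2.3 Proof of Proposition 2

Let $g(y)=\exp(\|y\|_Q^2/8)$. Since $Y_k\sim\mathcal N(0,2Q)$, we have $\mathbb Eg(Y_k)=2^{p/2}$. With $M=2^{1+p/2}$, the event $E=\{\sum_{k\le m}g(Y_k)\le Mm\}$ has high probability. On $E$, convexity gives
$$
\sum_{A\in\mathcal C_k}|A|\,g(\mu_A)\le Mm\qquad(k\le m). \tag{7}
$$
For each $k$, inequality (7) is an $\mathcal F_k$-measurable condition. Put $k_0=\lceil(1-\eta)m\rceil\ge m/2$, $\ell=\lfloor\eta m/3\rfloor$ and $k_1=k_0+\ell$. Then $k_1+\ell\le m$ for large $m$. Constants in this proof may depend on $\eta$.

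**Step 1: A positive fraction of the centres avoids the largest cluster.** Let $\nu_k=k-\max_{A\in\mathcal C_k}|A|$. Its increments are $0$ or $1$, and $\nu_k\ge1$ for $k\ge\tau$.

Suppose that $k\ge k_0$, that $1\le\nu_k<m/4$, and that (7) holds. The largest cluster $A$ has size greater than $m/4$, so $g(\mu_A)\le4M$. Some other cluster $B$ has $g(\mu_B)\le Mm/\nu_k$. As $w_{|B|}\le w_{|A|}$, a point closer to $\mu_B$ than to $\mu_A$ does not join $A$. Since $A$ is strictly the largest cluster, such a point gives $\nu_{k+1}=\nu_k+1$.

These points form a half-space whose boundary contains $x=(\mu_A+\mu_B)/2$. Its probability is at least $\bar\Phi(\|x\|_Q/\sqrt2)$, where $\bar\Phi$ is the standard normal tail. Now $\bar\Phi(t)\ge\kappa e^{-9t^2/16}$ and $\|x\|_Q^2\le\|\mu_A\|_Q^2+\|\mu_B\|_Q^2/3$. Therefore
$$
\mathbb P(\nu_{k+1}=\nu_k+1\mid\mathcal F_k)\ \ge\ \kappa\,g(\mu_A)^{-9/4}g(\mu_B)^{-3/4}\ \ge\ \kappa\,(\nu_k/m)^{3/4}.
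$$
For $\nu\ge1$ we have $(\nu+1)^{1/4}-\nu^{1/4}\ge(2\nu)^{-3/4}/4$. The increment of $\nu_k^{1/4}$, which lies in $[0,1]$, thus has conditional mean at least $\kappa m^{-3/4}$.

Apply Lemma 2 to the steps $k_0\le k<k_1$. Outside an event of probability $o(1)$, the inequality $\tau\le k_0$ implies that either $\nu_{k_1}\ge m/4$ or $\nu_{k_1}^{1/4}\ge\kappa\ell m^{-3/4}/4$. In both cases $\nu_{k_1}\ge\delta m$ for a constant $\delta\in(0,1/4]$.

**Step 2: A monotone potential.** Let
$$
\Psi_k=\sum_{\{A,B\}\subset\mathcal C_k}|A||B|\,\|\mu_A-\mu_B\| .
$$
If $A$ is the cluster that receives $y=Y_{k+1}$, then $\Psi_{k+1}-\Psi_k=\sum_{B\ne A}|B|\,i_B$. Here $i_B=\|y-\mu_B\|$ if $A$ is new. Otherwise, with $s=|A|$ and $d=\|\mu_A-\mu_B\|$,
$$
i_B=\|s(\mu_A-\mu_B)+y-\mu_B\|-sd\ \ge\ \|y-\mu_B\|-2sd. \tag{8}
$$
By (6), $(sd+i_B)^2=(s+1)(sd^2+\gamma_B)$. It follows that
$$
i_B\ge(\sqrt2-1)\,d\qquad\text{and}\qquad 2sd\,i_B+i_B^2\ge s\gamma_B. \tag{9}
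$$
In particular, every $i_B$ is non-negative.

Let $d_B\in[0,1]$ be the largest distance not exceeding $1$ from $\mu_B$ to a cluster mean of $\mathcal C_k$, the mean $\mu_B$ itself included. Call $y$ *good for $B$* if
$$
\|y-\mu_B\|\ge1,\qquad \omega(y)<w_{|B|}\|y-\mu_B\|^2,\qquad \gamma_B\ge d_B .
$$
A good point does not join $B$, and we claim that it gives $i_B\ge1/4$. This is clear if $A$ is new, and it follows from (9) if $d>1$. In the remaining case, $d\le d_B\le\gamma_B$. If $i_B<1/4$, then (8) gives $sd>3/8$, while (9) gives $sd\le sd/2+1/16$, that is, $sd\le1/8$. This contradiction proves the claim.

**Step 3: Good points are frequent.** Choose $\rho$ so that $g(y)\ge2M/\delta$ for $\|y\|>\rho$. Call a cluster *inner* if its mean has norm at most $\rho$.

Suppose that $k\ge k_1$, that $\nu_k\ge\delta m$, and that (7) holds. The inner clusters then contain at least $k-\delta m/2$ centres. This exceeds the largest cluster size $k-\nu_k$, so there are at least two inner clusters. Let $B_0$ be a smallest one. The other inner clusters contain at least $(k-\delta m/2)/2\ge m/8$ centres.

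For each inner $B\ne B_0$ we exhibit a unit ball of good points. Write $v=y-\mu_B$.

*Case $d_B(|B|+1)>9$.* Let $\mu'$ be a cluster mean at distance $d_B$ from $\mu_B$, and put $u=(\mu'-\mu_B)/d_B$. In the unit ball centred at $\mu_B+2u$ we have $1\le\|v\|\le3$ and $\langle v,u\rangle\ge1$. Hence
$$
\gamma_B\ \ge\ \|v\|^2-\|y-\mu'\|^2=2d_B\langle v,u\rangle-d_B^2\ \ge\ d_B\ >\ \frac{\|v\|^2}{|B|+1},
$$
and $y$ is good.

*Case $d_B(|B|+1)\le9$.* By Lemma 1, $\mu_{B_0}\ne\mu_B$. Let $u$ be the unit vector in the direction of $\mu_{B_0}-\mu_B$. In the unit ball centred at $\mu_{B_0}+4u$ we have $\|v\|>\|y-\mu_{B_0}\|\ge3$. Since $|B_0|\le|B|$, this gives $\omega(y)<w_{|B|}\|v\|^2$. Hence $\gamma_B>\|v\|^2/(|B|+1)\ge d_B$, and $y$ is good.

Each of these balls has its centre within distance $\rho+4$ of the origin, so its probability under $\mathcal N(0,2Q)$ is at least a constant $\kappa$. Consequently
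$$
Z_{k+1}=\frac1m\sum_{B\ne A}|B|\,\mathbf 1\{i_B\ge1/4\}\in[0,1]
$$
has conditional mean at least $\kappa/8$. Also $\Psi_{k+1}-\Psi_k\ge mZ_{k+1}/4$.

Apply Lemma 2 to the steps $k_1\le k<k_1+\ell$. Outside an event of probability $o(1)$, the inequality $\tau\le k_0$ implies $\Psi_m\ge\kappa m^2$. By Cauchy–Schwarz and (1), $\Psi_m^2\le m^3S(\mathcal C^{(1)};Y)/2$. Thus $S(\mathcal C^{(1)};Y)\ge\kappa m$.

**Step 4: From $Y$ to $X$.** The array $Y'=X-G^{(1)}$ is independent of $Y$, and $X=(Y+Y')/2$. Write $S(\mathcal C^{(1)};y)=\|\Pi y\|^2$, where $\Pi$ is an orthogonal projection of $(\mathbb R^p)^m$ determined by $Y$. On the event $\Pi Y\ne0$, put $U=\Pi Y/\|\Pi Y\|$. Then
$$
\|\Pi X\|\ \ge\ \langle U,X\rangle=\tfrac12\|\Pi Y\|+\tfrac12\langle U,Y'\rangle .
$$
Given $Y$, the variable $\langle U,Y'\rangle$ is centred with variance at most $2\|Q\|$. Step 3 and Chebyshev's inequality complete the proof. $\square$

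#### 4.2.4 Proof of Proposition 3

For suitable constants $C_0$ and $M$, with high probability
$$
\max_k\|Y_k^{(1)}\|^2\le C_0\log m\qquad\text{and}\qquad\sum_k\|X_k\|^4\le Mm. \tag{10}
$$
If $c^2>4C_0\log m$, then (10) forces $|\mathcal C^{(1)}|=1$ and there is nothing to prove. We therefore assume $c^2\le4C_0\log m$. By Lemma 1, (10) implies $|\mathcal C^{(1)}|\le C(m\log m)^{p/(p+1)}$.

For the rounds $2\le r\le e^m$, we use only that $G^{(r)}$ is independent of $X$ and of the earlier rounds, together with two properties:

- **(M1)** every merge of round $r$ joins clusters with $\|D(A,B;Y^{(r)})\|\le2c$;
- **(M2)** round $r$ contains a merge if some pair in $\mathcal C^{(r-1)}$ has $\|D(A,B;Y^{(r)})\|\le c/2$.

It is enough that (M1)–(M2) hold for all these rounds on an event of high probability.

**Step 1: The cost of a merge.** Condition on $X$ and on the rounds before $r$. At most $m^{2j}$ partitions can be reached from $\mathcal C^{(r-1)}$ by $j$ merges. For each of them, the decrease of $S(\cdot\,;y)$ equals $\|\Pi y\|^2$ for an orthogonal projection $\Pi$ of rank $pj$. The variable $\|\Pi G^{(r)}\|^2$ is stochastically at most $\|Q\|\chi^2_{pj}$, and
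$$
\mathbb P\big(\chi^2_{pj}>16j\log(mr)\big)\le2^{pj/2}(mr)^{-4j}.
$$
We have $\sum_{r,j\ge1}(2^{p/2}m^{-2}r^{-4})^j\to0$. So with high probability, simultaneously for all rounds, the projection actually selected satisfies $\|\Pi G^{(r)}\|^2\le16\|Q\|j_r\log(mr)$, where $j_r$ is the number of merges in round $r$.

Ward's identity and (M1) give $\|\Pi Y^{(r)}\|^2\le4c^2j_r$. Since $X=Y^{(r)}-G^{(r)}$,
$$
S(\mathcal C^{(r-1)};X)-S(\mathcal C^{(r)};X)\le Cj_r\log(mr). \tag{11}
$$

**Step 2: The number of clusters.** Let $\log m\le\lambda\le m$, and let $C_1$ be the constant of Lemma 3. In $\mathcal C^{(r-1)}$, choose a pair minimising $\|D(A,B;X)\|$. Let $Z_r$ indicate that $\|D(A,B;Y^{(r)})\|\le c/2$ for this pair, with $Z_r=0$ if only one cluster remains. By (M2), $\sum_{2\le r\le e^m}Z_r<m$.

If $|\mathcal C^{(r-1)}|>C_1(m/\lambda)^{p/(p+1)}$, the chosen pair has $\|D(A,B;X)\|^2\le\lambda$ by Lemma 3. Given the past, $D(A,B;G^{(r)})\sim\mathcal N(0,Q)$. By (4), the conditional mean of $Z_r$ is then at least $e^{-C_2\lambda}$ for a constant $C_2$.

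Put $R(\lambda)=\lfloor e^{(C_2+2)\lambda}\rfloor$ and suppose that $R(\lambda)\le e^m$. For large $m$ we have $(R(\lambda)-1)e^{-C_2\lambda}\ge4m$. By Lemma 2, outside a further event of probability at most $e^{-m}$,
$$
|\mathcal C^{(R(\lambda))}|\le C_1(m/\lambda)^{p/(p+1)}. \tag{12}
$$

**Step 3: Summation over phases.** Let $\lambda_i=2^{-i}\varepsilon m/(C_2+2)$, so that $R(\lambda_0)=R$. Let $I$ be the last index with $\lambda_I\ge\log m$. With high probability, (12) holds for $\lambda_0,\dots,\lambda_I$.

Since $\lambda_I<2\log m$, inequality (11) shows that rounds $2$ to $R(\lambda_I)$ lower $S(\cdot\,;X)$ by at most $C|\mathcal C^{(1)}|\log m=o(m)$. For $i<I$, the number of merges in the rounds $R(\lambda_{i+1})<r\le R(\lambda_i)$ is at most $|\mathcal C^{(R(\lambda_{i+1}))}|$. By (11) and (12), these rounds lower $S(\cdot\,;X)$ by at most
$$
C\lambda_i\,(m/\lambda_i)^{p/(p+1)}\le Cm\,(2^{-i}\varepsilon)^{1/(p+1)} .
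$$
Summing this geometric series proves the proposition. $\square$

#### 4.2.5 Proof of Theorem 1

**Parts 1 and 2.** Up to time $\tau$, round one tests the contrasts $D(\{1,\dots,k-1\},\{k\};Y^{(1)})$ for $k\ge2$. Their coefficient vectors are orthonormal, so they are independent $\mathcal N(0,2Q)$ vectors. Hence $\mathbb P(\tau>k)=(1-\tilde\alpha)^{k-1}$ for $k\le m$, which gives $\mathbb P(T_m=1)$.

For $2\le k\le m$ we also have $\mathbb P(\tau=k)=\tilde\alpha(1-\tilde\alpha)^{k-2}\le1/(k-1)$. Thus, uniformly in $\alpha$,
$$
\mathbb P\big((1-\eta)m<\tau\le m\big)\le2\eta+o(1)\qquad(0<\eta\le1/2).
$$
Choose $\varepsilon\in(0,1)$ with $C_*\varepsilon^{1/(p+1)}<b(\eta,p,Q)$. If $T_m\le R=\lfloor e^{\varepsilon m}\rfloor$, then $S(\mathcal C^{(R)};X)=0$. Propositions 2 and 3 therefore give
$$
\sup_\alpha\mathbb P\big(\tau\le(1-\eta)m,\ T_m\le e^{\varepsilon m}\big)\to0 .
$$
Since $\{T_m>1\}=\{\tau\le m\}$ and $\eta$ is arbitrary, part 1 follows. For part 2, take $\eta=1/2$, let $a$ be the corresponding $\varepsilon$, and note that $\mathbb P(\tau>m/2)\to0$ when $m\tilde\alpha\to\infty$.

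**Part 3.** Let $S_Q$ denote $S$ computed in the norm $\|\cdot\|_Q$, and let $W$ be the maximum of $\|D(A,A^c;X)\|_Q^2$ over non-empty proper subsets $A$. We have
$$
|A|\,\|\bar X_A-\bar X\|_Q^2=(1-|A|/m)\,\|D(A,A^c;X)\|_Q^2 .
$$
Together with (1), this shows that every partition $\mathcal C$ with $N\ge2$ clusters satisfies
$$
(N-1)\min_{\{A,B\}\subset\mathcal C}\|D(A,B;X)\|_Q^2\ \le\ S_Q(\mathcal C;X)\ \le\ (N-1)\,W. \tag{13}
$$
By (4), as long as two clusters remain, each round contains a merge with conditional probability at least $e^{-W/2}/2$. Hence
$$
\mathbb E(T_m\mid X)\le2m\,e^{W/2}. \tag{14}
$$

Now $W/m$ is the total variance of the empirical law of the $Q^{-1/2}X_k$, minus its least mean squared distance to a two-point set. The square root of the latter quantity is 1-Lipschitz for the quadratic Wasserstein distance, in which the empirical law converges almost surely to $\mathcal N(0,I_p)$. For this limit the optimal two-point sets are $\{\pm\sqrt{2/\pi}\,u\}$ with $\|u\|=1$, and their mean squared distance is $p-2/\pi$ (Flury, 1990). Thus $W/m\to2/\pi$ almost surely. Markov's inequality and (14) conclude the proof. $\square$

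#### 4.2.6 Proof of Theorem 2

It suffices to treat the isolated run on $\mathcal P_1$, whose centres we relabel $1,\dots,m$ in their original order. Realise the universal scheme as
$$
\hat\theta_k^{(r)}=\hat\theta_k+n^{-1/2}\,\hat V_k^{-1}\hat Q_k^{1/2}Q^{-1/2}G_k^{(r)},
$$
with the $G_k^{(r)}$ independent of the data and of $X$. Put $\epsilon=m^{-10}$. With high probability, the bound in (B4) holds and $\|X_k\|+\|G_k^{(r)}\|\le C\sqrt m$ for all $k\le m$ and $r\le e^m$.

**Step 1: The p-values.** On this event, uniformly in $A$ and $r\le e^m$,
$$
\hat V_A/|A|=V+O(\epsilon),\qquad \hat Q_A/|A|=Q+O(\epsilon),\qquad \sqrt n\,V(\hat\theta_A^{(r)}-\theta_{0,1})=\bar Y_A^{(r)}+O(\epsilon\sqrt m).
$$
Divide the statistic (2) by the scalar factor in (5) and take the square root. The result is $\|D(A,B;Y^{(r)})\|+O(\epsilon m)$, and it is itself $O(m)$. The reference variable, normalised in the same way, can be realised between $(1-C\epsilon)\|G\|$ and $(1+C\epsilon)\|G\|$. The p-value therefore equals $\bar F(\tilde D)$ for some $\tilde D$ with
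$$
\big|\tilde D-\|D(A,B;Y^{(r)})\|\big|\le\zeta:=Cm^{-9}.
$$
In particular, the isolated run satisfies (M1)–(M2) for large $m$.

**Step 2: The first round.** The first round agrees with that of the Gaussian process unless, at some step of the latter, two of the numbers
$$
c,\qquad w_{|A|}^{1/2}\,\|Y_{k+1}-\mu_A\|\quad(A\in\mathcal C_k)
$$
differ by at most $2\zeta$. On the event (10), their squares then differ by at most $t=\zeta\log m$ for large $m$.

Given $\mathcal F_k$, the difference of the squares is a polynomial in $Y_{k+1}$. For two clusters of equal size it is affine, with gradient of norm $2w_{|A|}\|\mu_A-\mu_B\|\ge c/m$ by Lemma 1. In every other case its quadratic part is a multiple of $\|Y_{k+1}\|^2$, with coefficient at least $m^{-2}$ in absolute value. So, on each line in a suitable direction, the polynomial lies in $[-t,t]$ on a set of length at most $Cm\sqrt t$.

The conditional densities of $Y_{k+1}$ on such lines are uniformly bounded. A union bound over at most $m^3$ choices of a step and a pair shows that the two first rounds differ with probability at most $Cm^4\sqrt t+o(1)=o(1)$.

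**Step 3: Conclusion.** As $\alpha$ is fixed, $\tau\le m/2$ with high probability. By Step 2, Lemma 1 and Proposition 2, with high probability the first round of the isolated run ends with at most $C(m\log m)^{p/(p+1)}$ clusters and with $S(\cdot\,;X)\ge b(1/2,p,Q)\,m$. By Step 1, the proof of Proposition 3 applies to the later rounds, with the data included in the conditioning. By the choice of $a$, with high probability $S(\cdot\,;X)$ is still positive after $\lfloor e^{am}\rfloor$ rounds. $\square$

#### 4.2.7 Proof of Theorem 3

Write $y_k^{(r)}=\sqrt n\,V\hat\theta_k^{(r)}=\sqrt n\,V\theta_{0,k}+Y_k^{(r)}$. As in (5), a test accepts exactly when $\|D(A,B;y^{(r)})\|\le c$.

**Part 1.** Let $m=K-1$ and $R=\lfloor e^{am}\rfloor$. By Theorem 1, with high probability the isolated run on $\{1,\dots,m\}$ has $T_m>R$. In that case the algorithm can reach $\mathcal P$ only if centre $K$ remains a singleton through round $R$.

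While it is a singleton, centre $K$ is visited last. In round $r$ it is tested against the cluster $A_r$ that contains centre $1$ at the end of round $r$ of the isolated run. It is therefore merged if
$$
\|y_K^{(r)}-\bar y^{(r)}_{A_r}\|\le c. \tag{15}
$$
With high probability, $\max_k\|X_k\|\le\log K$. In each round, independently of the past, $\max_{k\le m}\|G_k^{(r)}\|\le\log K$ with probability at least $1/2$ for large $K$. The vector $G_K^{(r)}$ is independent of the past, of these variables and of $A_r$. By (4), the conditional probability of (15) given $X$ and the earlier rounds is at least
$$
\tfrac14\exp\big(-\|Q^{-1}\|\,(\Delta+3\log K)^2/2\big).
$$
With $\kappa_1=a/\|Q^{-1}\|$, this exceeds $e^{-2aK/3}$ for large $K$. Since $Re^{-2aK/3}\to\infty$, with high probability (15) occurs in some round $r\le R$.

**Part 2.** With high probability, $\sum_k\|X_k\|_Q^2\le2pK$, and then $W\le2pK$ in every block. By (14), the conditional means of the recovery times of the blocks sum to at most $2Ke^{pK}=o(R)$. Hence, with high probability, all isolated runs finish by round $R$.

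With high probability we also have $\|Y_k^{(r)}\|\le C\sqrt K$ for all $k\le K$ and $r\le R$. For large $\kappa_2$, subsets of different blocks then satisfy
$$
\|D(A,B;y^{(r)})\|^2\ge\tfrac12(\Delta-2C\sqrt K)^2>c^2,
$$
so they do not merge. Finally, the global statistic is $K^2\sum_k\|y_k^{(1)}-\bar y^{(1)}\|^2\ge K^2(\Delta-2C\sqrt K)^2/2$. By Markov's inequality its critical value is at most $K^3\operatorname{tr}(Q)/\alpha$. The global test therefore rejects when $\kappa_2$ is large enough. $\square$

#### 4.2.8 Proof of Theorem 4

**Step 1: The function $\psi$.** The identity in (4) gives
$$
\kappa\,e^{-\|x\|_Q^2/2+\kappa\|x\|}\le h(x)\le e^{-\|x\|_Q^2/2+C\|x\|}. \tag{16}
$$
The lower bound shows that $\mathbb ET_2=\mathbb E[1/h(X_1)]<\infty$. Since $\|X_1\|_Q^2\sim\chi_p^2$, the two bounds give $\mathbb P(h(X_1)\le u)=u^{1+o(1)}$ as $u\to0$. Put $u_R=2\log R/R$. Then
$$
(1-1/R)^R\,\mathbb P(h(X_1)\le1/R)\le\psi(R)\le\mathbb P(h(X_1)\le u_R)+R^{-2},
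$$
so $\psi(R)=R^{-1+o(1)}$. Let $R_0=\lceil R^{2/3}\rceil$. Splitting again at $u_R$,
$$
\psi(R)\le\psi(R-R_0)\le(1-u_R)^{-R_0}\psi(R)+R^{-2+o(1)}=(1+o(1))\,\psi(R). \tag{17}
$$

**Step 2: Upper bound.** If $|\mathcal C^{(R_0)}|\ge3$, then some partition $\mathcal C$ with at least three clusters survives $R_1=\lfloor R_0/m\rfloor-1$ rounds after it is first reached. For a fixed $\mathcal C$ and given $X$, this has probability at most
$$
\Big(1-\max_{\{A,B\}\subset\mathcal C}h(D(A,B;X))\Big)^{R_1}.
$$
This is at most $R^{-2}$ unless every pair has $h(D(A,B;X))\le2\log R/R_1$. In that case, (16) gives $\|D(A,B;X)\|_Q^2\ge(4/3-o(1))\log R$ for every pair, and (13) gives $S_Q(\mathcal C;X)\ge(8/3-o(1))\log R$.

The variable $S_Q(\mathcal C;X)$ is chi-squared with at most $pm$ degrees of freedom, and there are finitely many partitions. Hence
$$
\mathbb P(|\mathcal C^{(R_0)}|\ge3)\le R^{-4/3+o(1)}=o(\psi(R)).
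$$
For each of the $2^{m-1}-1$ bipartitions, $D(A,A^c;X)\sim\mathcal N(0,Q)$, and so
$$
\mathbb P\big(\mathcal C^{(R_0)}=\{A,A^c\},\ T_m>R\big)\le\psi(R-R_0).
$$
Together with (17), this gives the upper bound.

**Step 3: Lower bound.** Fix a bipartition $\{A,A^c\}$ and an integer $r_0$, and put $\xi=D(A,A^c;X)$. Consider the residuals $X_k-\bar X_A$ for $k\in A$ and $X_k-\bar X_{A^c}$ for $k\in A^c$, together with the $G_k^{(r)}$ for $r\le r_0$. Let $H$ be the event that all these vectors have norm at most $r_0$ and that the isolated runs on $A$ and on $A^c$ both finish by round $r_0$.

The isolated runs are translation invariant, so $H$ depends only on these vectors and is independent of $\xi$. The recovery times are almost surely finite by (14), so $\mathbb P(H)\to1$ as $r_0\to\infty$.

There is $t_0$ such that, on $H\cap\{\|\xi\|>t_0\}$, no test between a subset of $A$ and a subset of $A^c$ accepts during the first $r_0$ rounds. On this event $\mathcal C^{(r_0)}=\{A,A^c\}$. Thus, for $R\ge r_0$,
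$$
\mathbb P\big(\mathcal C^{(R)}=\{A,A^c\}\big)\ge\mathbb P(H)\,\mathbb E\big[(1-h(\xi))^R;\ \|\xi\|>t_0\big]\ge\mathbb P(H)\,\big(\psi(R)-e^{-\kappa R}\big),
$$
where $\kappa=\inf_{\|x\|\le t_0}h(x)>0$. Sum over the bipartitions, let $R\to\infty$, and then let $r_0\to\infty$. This proves the tail equivalence. The moment statements follow from it and Step 1.

**Step 4: The isotropic case.** Here $h(x)$ is a decreasing function of $s=\|x\|/\sigma$. Laplace's method at the point $(z,0,\dots,0)$ gives, as $s\to\infty$,
$$
h(x)=\frac{e^{-s^2/2}}{(2\pi)^{p/2}}\int_{\|v\|\le z}e^{sv_1-\|v\|^2/2}\,dv\ \sim\ \frac{z^{(p-1)/2}}{\sqrt{2\pi}\;s^{(p+1)/2}}\,e^{-(s-z)^2/2}.
$$
The equation $h=1/R$ thus has the solution $s=z+\sqrt{2\log R}+o(1)$, and at this solution
$$
e^{-s^2/2}\sim R^{-1}\sqrt{2\pi}\;z^{-(p-1)/2}s^{(p+1)/2}e^{-sz+z^2/2}.
$$
Substituting into $\mathbb P(\chi_p>s)\sim2^{1-p/2}\Gamma(p/2)^{-1}s^{p-2}e^{-s^2/2}$ shows that $\mathbb P(h(X_1)\le1/R)$ is asymptotic to the right-hand side of (3).

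The distribution function $J$ of $-\log(1-h(X_1))$ is therefore regularly varying at zero with index one, and $\psi$ is its Laplace transform. By Karamata's theorem (Feller, 1971, Section XIII.5), such a transform satisfies $\psi(R)\sim\Gamma(2)\,J(1/R)$. This is (3). $\square$
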